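# The possible learning curves of semialgebraic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the learning curves of the worst hypothesis consistent with $m$ noise-free examples, when the hypothesis space, the target and the input density are fixed and semialgebraic. This covers threshold, ReLU and higher order networks of any finite architecture. It is shown that the curve either decays exponentially or equals, up to constant factors, $m^{-1}(\ln m)^{q_1}(\ln\ln m)^{q_2}\cdots$, with finitely many rational exponents. Conversely, every function of this form between $1/m$ and $\ln m/m$ is the learning curve of some semialgebraic task. The proof replaces the VC-bound by a finite-dimensional minimax formula which bounds the curve from both sides.

## 1 Introduction

The Vapnik-Chervonenkis theory guarantees that all hypotheses consistent with $m$ examples have error $O(\ln m/m)$ [4]. It does not say how large the worst error really is for a given network, target and distribution. Kowalczyk, Szymański, Bartlett and Williamson [15] approached this "true" learning curve through model specific parameters, the average sizes of error shells, and explored the variety of curves which can result. They solved two models. The 2-dimensional homogeneous perceptron has the curve $1.5/(m+1)$, while the 1-dimensional higher order neuron with a constant target has a curve of order $\ln m/m$. This leaves open which curves are possible for general networks.

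Lists of learning curves are known in other settings. Amari, Fujita and Shinomoto [3] gave one for typical learners in regular models, and Watanabe [19] treated Bayesian learning in singular analytic models by resolution of singularities. For the worst consistent hypothesis there are distribution dependent upper bounds [9, 11]. Hanneke and Xu [10] showed that only four rates occur if the least favourable distribution is chosen for each hypothesis space. For a fixed distribution, the sharp results known to us concern particular families, such as the largest empty homothet or convex body among random points [13, 18].

We give the complete list, up to constant factors, for fixed semialgebraic tasks. It contains curves such as $\sqrt{\ln m}/m$ and $\ln\ln\ln m/m$. It excludes $(\ln m)^{1/\pi}/m$, $e^{\sqrt{\ln\ln m}}/m$, $\log^* m/m$ and all curves oscillating between different orders.

Resolution of singularities, as in [19], must be applied here to inputs and parameters together, since the volumes of error sets themselves contain logarithms [5]. We also use the second moment method for random coverings [14], spread measures (see [8]), and an induction modelled on the sunflower lemma [7].

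## 2 Overview of the formalism

The notation follows [15]. A *semialgebraic task* consists of:

- a probability measure $\mu$ on $X\subset\mathbf R^n$ whose density is within constant factors of a semialgebraic function;
- a hypothesis space $H=\{h_w\;;\;w\in W\}$, where $W$ and the map $(w,x)\mapsto h_w(x)\in\{0,1\}$ are semialgebraic;
- a target $t\in H$.

Any finite network with piecewise polynomial units qualifies, with or without semialgebraic constraints on its weights. Let $E_w\stackrel{def}{=}\{x\;;\;h_w(x)\ne t(x)\}$ and $\epsilon_w\stackrel{def}{=}\mu(E_w)$. For an i.i.d. $m$-sample $\vec x$ put

$$\epsilon_H^{max}(\vec x)\stackrel{def}{=}\sup\{\epsilon_w\;;\;E_w\text{ contains no point of }\vec x\},\qquad \epsilon_H^{av}(m)\stackrel{def}{=}E_{X^m}[\epsilon_H^{max}].$$

The events we consider are projections of Borel sets, hence universally measurable. The letters $c,C$ denote positive constants depending only on the task, and $\asymp$ means equality up to such constants. Write $\ln_k$ for the $k$-fold logarithm. We call

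$$\Lambda(m)=\prod_{k=1}^r(\ln_k m)^{q_k}\qquad(q_1,\dots,q_r\in\mathbf Q)$$

*admissible* if $c\le\Lambda(m)\le C\ln m$ for large $m$.

**Theorem 1** *Consider a semialgebraic task.*

*(i) If the positive values of $\epsilon_w$ are bounded away from $0$, then $\epsilon_H^{av}(m)\le Ce^{-cm}$.*

*(ii) Otherwise $\epsilon_H^{av}(m)\asymp\Lambda(m)/m$ as $m\to\infty$, for some admissible $\Lambda$.*

*(iii) Every admissible $\Lambda$ occurs in (ii) for some semialgebraic task, with a constant target and the uniform distribution on a finite union of cubes.*

Passing to the region under the graph of the semialgebraic function, we may assume that $X$ is semialgebraic and that $\mu$ has density $\asymp1$ on it. We shall use three standard facts.

First, $H$ has finite VC-dimension $d$. Apply the double sample bound ([4], or [15, Theorem 2]) to the sets $E_w\cap R$, for a Borel set $R$. Only sample points in $R$ contribute to the number of patterns, so for $u\ge8$

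$$\Pr\big(\text{some consistent }h_w\text{ has }m\mu(E_w\cap R)\ge u\big)\le C(1+m\mu(R))^d\,2^{-u/2}.\tag{1}$$

With $R=X$ this gives Theorem 1.i.

Second, we use Hoffman's bound [12]. The distance to a non-empty polyhedron $\{Lz\le a\}$ is at most $C_L$ times the largest violation of its inequalities.

Third, the real exponential field $\mathbf R_{\exp}$ is o-minimal [20]. Hence functions of one variable in a definable family are piecewise monotone, with a bounded number of pieces [6].

## 3 Evaluation of the learning curve

### 3.1 A polyhedral model of the task

The first lemma cuts every error set into blocks, indexed by points $z$ of polyhedra. A block has mass about $e^{-\kappa(z)}$ and location $\xi(z)$. When the parameters vary locally, it sweeps out a set about $e^{\eta(z)}$ times larger.

**Lemma 2** *There are a finite list $G$ of non-zero polynomials on $\mathbf R^n$, finitely many rational polyhedral cones $K$, and for each $K$ finitely many "sheets" $\sigma$, as follows. A sheet is a rational polyhedral cone $\Pi$ with rational linear maps $A,\kappa,\eta,\xi$. Here $A\Pi\supset K$, the maps $\kappa$ and $\eta$ are real valued, $\eta\ge0$ on $\Pi$, and $\xi$ has values in $\mathbf R^G$. For $y\in K$ put*

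$$P_\sigma(y)\stackrel{def}{=}\{z\in\Pi\;;\;Az=y\},\qquad U(z,\tau)\stackrel{def}{=}\{x\in X\;;\;|\Xi(x)-\xi(z)|\le\tau\},$$

*where $\Xi(x)\stackrel{def}{=}(-\ln|g(x)|)_{g\in G}$. Let $Z_\sigma(y)$ be a maximal $1$-separated subset of $P_\sigma(y)$.*

*Every hypothesis is "attached" to some $y$ in some $K$, and each $y$ has a probability measure $\nu_y$ on the hypotheses attached to it. If $w$ is attached to $y$, then $E_w$ is, up to a null set, a union of blocks $S_z(w)$, taken over all sheets of $K$ and all $z\in Z_\sigma(y)$. No point lies in more than $C$ blocks. For $\tau\ge1$ and Borel $R\subset X$:*

*(a) $\mu(S_z(w))\le Ce^{-\kappa(z)}$ and $\mu\big(S_z(w)\cap U(z,C+C\eta(z))\big)\ge ce^{-\kappa(z)}$;*

*(b) $\mu(U(z,\tau))\le e^{C\tau+\eta(z)-\kappa(z)}$ for every $z\in\Pi$;*

*(c) $\int\mu(S_z(w)\cap R)\,\nu_y(dw)\le Ce^{-\tau-\kappa(z)}+e^{C\tau-\eta(z)}\mu(R\cap U(z,C\tau))$;*

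*(d) $|z-z'|\le C\big(|\xi(z)-\xi(z')|+\eta(z)+\eta(z')\big)$ for $z,z'\in P_\sigma(y)$.*

**Proof.** *Step 1: toroidal form.* Split $W$ into cells and identify each cell with some $\mathbf R^p$. By induction on $p$ we may ignore a set of parameters of lower dimension. Let $E=\{(w,x)\;;\;x\in E_w\}$.

Apply the weak toroidalization theorem [2, Theorem 1.1] over $\mathbf R$ to the projection $\mathbf P^p\times\mathbf P^n\to\mathbf P^p$. It replaces this map birationally by a morphism $\pi:Y\to V$ of smooth projective varieties, with strict normal crossings divisors $D_Y$ and $D_V$, such that:

- $Y\setminus D_Y$ embeds as an open subset of the affine $(w,x)$-space on which no polynomial defining $E$ vanishes;
- $\pi$ is toroidal, so $\pi^{-1}D_V\subset D_Y$ and $d\pi$ is surjective on logarithmic tangent bundles.

Let $Y^\circ,V^\circ$ be the sets of real points off the divisors. Then $V^\circ$ accounts for all parameters outside a set of lower dimension. Each fibre of $Y^\circ\to V^\circ$ is $\mathbf R^n$ minus a null set, and $E\cap Y^\circ$ is a union of components of $Y^\circ$.

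Take algebraic local coordinates $v_1,\dots,v_{p+n}$ with $D_Y=\{v_1\cdots v_l=0\}$. The logarithmic tangent bundle has the frame $v_i\partial_i$ for $i\le l$ and $\partial_i$ for $i>l$. Fix metrics on this bundle and on that of $V$. An *orthant* of a chart is obtained by fixing the signs of $v_1,\dots,v_l$. On it the metric is comparable to the Euclidean one in the coordinates $z_i=-\ln|v_i|$ ($i\le l$) and $v_i$ ($i>l$). Let $e(z)$ be the point with coordinates $(z,0)$.

By compactness of $Y(\mathbf R)$ and $V(\mathbf R)$, both $Y^\circ$ and $V^\circ$ are complete. In the above coordinates the derivatives of $\pi$, and a right inverse of $d\pi$, are bounded. Hence paths in $V^\circ$ lift with bounded dilation, unit balls in fibres have volume $\asymp1$, and volume in $Y^\circ$ is comparable to base volume times fibre volume.

Cover $V(\mathbf R)$ by finitely many coordinate cubes $|u_i|\le1$. Cover the preimage of each by the interiors of finitely many cubes $|v_i|\le1$ which map into $|u_i|<2$. Choose these so small that $x_1,\dots,x_n$ are power series converging for $|v_i|\le5$, divided by monomials in $v_1,\dots,v_l$.

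On an orthant, the logarithmic coordinates of the image in $V^\circ$ are $Az+O(1)$, for a non-negative integer matrix $A$. The restriction of $\omega=dx_1\wedge\dots\wedge dx_n$ to the fibres has no zeros or poles off $D_Y$. Its density with respect to fibre volume is therefore $\asymp e^{-\kappa(z)}$, for an integer linear form $\kappa$.

*Step 2: sizes of polynomials.* For a non-zero series $g=\sum c_\alpha v^\alpha$ and $z\ge0$, let $\mathrm{val}_z\,g$ be the least value of $\sum_{i\le l}\alpha_iz_i$ over its exponents. Only the minimal exponents matter, and there are finitely many by Dickson's lemma. For a differential form, take the minimum over its coefficients in the logarithmic frame. With $G$ to be chosen in Step 3, put

$$\xi(z)=(\mathrm{val}_z\,g)_{g\in G},\qquad \eta(z)=\kappa(z)-\mathrm{val}_z\,\omega .$$

Consider the functions

$$\zeta\mapsto e^{\mathrm{val}_zg}\,g(e^{-z_1}\zeta_1,\dots,e^{-z_l}\zeta_l,\zeta_{l+1},\dots,\zeta_{p+n})\qquad(z\ge0).$$

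They are holomorphic and uniformly bounded where all $|\zeta_i|<4$ and $|\zeta_i|>1/4$ for $i\le l$. Each retains one of finitely many fixed non-zero Laurent coefficients, so $0$ is not a limit of the family. By the Cartan-Remez inequality (see [17]), on a compact real box such functions have modulus below $\theta$ only on a set of volume at most $C\theta^c$.

Thus on a small ball in $Y^\circ$, the function $-\ln|g|$ is at least $\mathrm{val}_zg-C$, and it exceeds $\mathrm{val}_zg+C\tau$ only on a set of volume $Ce^{-\tau}$. The same holds for $\omega$. On small balls which overlap substantially these central values differ by $O(1)$, even when they come from different charts.

Chaining such balls gives the following on the ball of any fixed radius about $e(z)$. The fibre density is $\asymp e^{-\kappa(z)}$ and $|\omega|\le Ce^{\eta(z)-\kappa(z)}$. Outside a set of volume $Ce^{-\tau}$,

$$|\Xi(x)-\xi(z)|\le C\tau,\qquad|\omega|\ge e^{\eta(z)-\kappa(z)-C\tau}.\tag{2}$$

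In particular $\eta\ge-C$, and so $\eta\ge0$ by homogeneity.

*Step 3: the list $G$.* Fix a chart and a monomial order. The least exponent of a series defines a valuation of $\mathbf R(w,x)$ with value group $\mathbf Z^{p+n}$. By Abhyankar's inequality [1], an extension of transcendence degree $p$ raises the rank of a value group by at most $p$. So there are polynomials $g_1,\dots,g_n$ in $x$ whose least exponents $\alpha_1,\dots,\alpha_n$ are linearly independent.

These exponents remain least for all orders satisfying finitely many comparisons. The space of monomial orders is compact, so finitely many tuples serve all orders. Let $G$ contain all these polynomials and their Jacobians $g_0=\det(\partial g_i/\partial x_j)$, for all charts.

Given $z$, take an order refining the weight $(z,0)$, and its tuple. In the frame $dv_i/v_i$, the form $g_0\omega=dg_1\wedge\dots\wedge dg_n$ has least exponent $\sum\alpha_i$, because $\alpha_1\wedge\dots\wedge\alpha_n\ne0$. Hence

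$$\kappa(z)-\eta(z)=\mathrm{val}_z\,\omega=\sum_{i=1}^n\mathrm{val}_z\,g_i-\mathrm{val}_z\,g_0 .$$

On $U(z,\tau)$ we have $|g_i|\le e^{\tau-\mathrm{val}_zg_i}$ and $|g_0|\ge e^{-\tau-\mathrm{val}_zg_0}$. The map $(g_1,\dots,g_n)$ is boundedly many to one where $g_0\neq0$, so a change of variables gives (b).

*Step 4: cones and blocks.* Fix an orthant of a base chart. For each orthant above it which lies in $E$, divide $\{z\ge0\}$ into rational cones $\Pi$ on which $\xi$ and $\eta$ are linear. Divide $\{y\ge0\}$ into full-dimensional rational cones $K$ such that each $A\Pi$ either contains $K$ or misses its interior. The sheets of $K$ are the cones $\Pi$ with $A\Pi\supset K$.

Choose $y_K\in K$ far from the boundary of $K$. For $y\in K$ let $w(y)$ be the point with coordinates $(y+y_K,0)$. Every $w\in V^\circ$ is within a fixed distance $C_1\ge1$ of some $w(y)$, and we then call $w$ attached to $y$. Let $\nu_y$ be the normalized volume on the unit ball about $w(y)$.

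A point of $E$ over $w(y)$ has $Az=y+y_K+O(1)$, with an error independent of $y_K$. By the choice of $y_K$ it belongs to a sheet of $K$. By Hoffman's bound it is within bounded distance of some $e(z')$ with $z'\in P_\sigma(y)$. Conversely, each such $e(z')$ projects to within bounded distance of $w(y)$.

By path lifting, for every $w$ attached to $y$, the fibre of $E\cap Y^\circ$ over $w$ is within bounded Hausdorff distance of the set of these points $e(z')$. Let $S_z(w)$ be the part of that fibre within a large fixed distance of $e(z)$. These blocks cover the fibre with bounded overlap. Each contains a unit ball of the fibre and has measure $\asymp e^{-\kappa(z)}$.

*Step 5: the remaining estimates.* Lift a unit vector of the base so that $x$ stays fixed. By Cramer's rule the lift has length at most $Ce^{\eta(z)}$ near $e(z)$. So if $x\in S_z(w)$ and $w'$ is within $ce^{-\eta(z)}$ of $w$, then $(w',x)$ is still within bounded distance of $e(z)$.

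Suppose half of $S_z(w)$ violated the first inequality in (2). Then so would a set of volume $ce^{-p\eta(z)}$ in $Y^\circ$. This is impossible for $\tau=C+p\eta(z)$, which proves (a).

The left side of (c) is at most $Ce^{-\kappa(z)}$ times the volume of $\{x\in R\}$ in a ball about $e(z)$. The exceptional set in (2) gives the first term. Elsewhere $x\in U(z,C\tau)$, and some coefficient of $\omega$ is at least $ce^{\eta(z)-\kappa(z)-C\tau}$. Fix the $p$ coordinates not involved in this coefficient. The map to $x$ is semialgebraic in $v$, hence boundedly many to one where its Jacobian is non-zero. A change of variables gives the second term.

Both sides of (d) are piecewise linear and homogeneous in $(z,z')$. So it suffices to exclude a pair $z\ne z'$ for which the right side vanishes. For such a pair, at least $cT$ points of $Z_\sigma(Ty)$ lie within distance $1$ of the segment $T[z,z']$. On this segment $\eta=0$ and $\xi$ is constant. By (a) and (b), each of the corresponding blocks fills a fixed fraction of the single set $U(Tz,C)$. For large $T$ this contradicts bounded overlap. $\Box$

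### 3.2 Labels and anchors

Fix a sheet $\sigma$ and $y\in K$. By (a), the sum of $e^{-\kappa(z)}$ over $Z_\sigma(y)$ is finite. So $\kappa$ attains its minimum $\kappa_\sigma(y)$ on $P_\sigma(y)$ along a bounded face $F=F_\sigma(y)$. Hoffman's bound gives

$$\mathrm{dist}(z,F)\le C(\kappa(z)-\kappa_\sigma)\qquad(z\in P_\sigma(y)).\tag{3}$$

The edges of $F$ have directions in a fixed finite set. Hence the facet normals of $F-F+\text{(unit cube)}$ lie in a fixed finite set of rational linear forms $\phi$. Up to a constant dilation, this body equals

$$\{z\;;\;|\phi(z)|\le r_\phi(F)\text{ for all }\phi\},\qquad r_\phi(F)\stackrel{def}{=}1+\max_F\phi-\min_F\phi .\tag{4}$$

Let $n(F)$ be the minimum of $\prod r_\phi(F)$ over the bases formed by these forms. The numbers of unit balls needed to cover $F$, and to cover the body (4), are both $\asymp n(F)$. The same applies to $\xi F$, with a set $\Phi$ of forms common to all sheets, and $n(\xi F)\le Cn(F)$. Define

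$$b_\sigma(y)\stackrel{def}{=}e^{-\kappa_\sigma}n(F),\qquad b(y)\stackrel{def}{=}\sum_\sigma b_\sigma(y),\qquad\eta_\sigma(y)\stackrel{def}{=}\max_F\eta .$$

The *label* $\lambda_\sigma(y)$ is the tuple $(a_\phi,r_\phi)_{\phi\in\Phi}$, where $a_\phi=\min_{\xi F}\phi$ and $r_\phi=r_\phi(\xi F)$. The function $\kappa_\sigma$ and all these extrema are continuous, homogeneous and piecewise linear on $K$, with rational coefficients.

By (3), for $\tau\geq1$ at most $C\tau^Cn(F)$ points of $Z_\sigma(y)$ have $\kappa\le\kappa_\sigma+\tau$. Therefore, for $\tau\ge0$ and $w$ attached to $y$,

$$\sum_{\kappa(z)\ge\kappa_\sigma+\tau}e^{-\kappa(z)}\le Ce^{-\tau/2}b_\sigma(y),\qquad\epsilon_w\asymp b(y).\tag{5}$$

Divide the pairs $(a,r)$ into the sets $\{2^j\le r<2^{j+1},\ i2^j\le a<(i+1)2^j\}$. Products of such sets over $\Phi$ are called *cells*. Two labels are *neighbours* if in each component $1/2\le r/r'\le2$ and $|a-a'|\le\max(r,r')$. Labels in one cell are neighbours, and their neighbours meet at most $C$ cells.

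For a finite set $Q\subset\mathbf R$ of *anchors*, put

$$\psi_Q(\lambda)\stackrel{def}{=}\max_{\phi\in\Phi}\ \ln\Big(e+\frac{\mathrm{dist}(a_\phi,Q)}{r_\phi}+\mathrm{dist}(\ln r_\phi,Q)\Big).$$

For $s\ge1$,

$$\{\psi_Q\le s\}\ \text{ meets at most }(|Q|e^s)^C\text{ cells}.\tag{6}$$

The next lemma is a converse to (6). It replaces arbitrary small sets of labels by a bounded number of anchors.

**Lemma 3** *Let $D$ range over an $\mathbf R_{\exp}$-definable family of sets of tuples $(\lambda_j,s_j)_{j\le k}$, where the $\lambda_j$ are labels and $s_j\ge1$. For each $\beta>0$ there are $N$ and $C$, depending only on the family and $\beta$, with the following property.*

*Suppose there are increasing sets $\mathcal C_s$ of labels, each meeting at most $e^{\beta s}$ cells, such that every tuple of $D$ has an index $j$ with $\lambda_j\in\mathcal C_{s_j}$. Then there is a set $Q$ of at most $N$ anchors such that every tuple of $D$ has an index $j$ with $\psi_Q(\lambda_j)\le Cs_j$.*

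**Proof.** Let $k=1$. For one component $(a,r)$ of the label, put

$$f(x)=\inf\{e^{(\beta+1)s}r\;;\;(\lambda,s)\in D,\ |x-a|\le r\}\qquad(x\in\mathbf R).$$

Grouping the pairs by the integer part $i$ of $s$, we find that $\{f<u\}$ has length at most

$$C\sum_{i\ge1}e^{\beta(i+1)}e^{-(\beta+1)i}u\le Cu.$$

The function $f$ is definable, so it is monotone between the points of a set $Q$ of bounded size. Starting from $x$, move in a direction in which $f$ does not increase. By the length bound, a point of $Q$ is reached within distance $Cf(x)$. Thus $\mathrm{dist}(a,Q)\le Ce^{(\beta+1)s}r$. Repeat this with $(\ln r,1)$ in place of $(a,r)$, and for every component.

Now let $k>1$. For $e\in D$ put $s(e)=\max_js_j$. Let $J$ be a non-empty proper set of indices. Consider the tuples $e'\in D$ with $s(e')\le2s(e)$ such that, for all $j\in J$, $\lambda'_j$ is a neighbour of $\lambda_j$ and $s_j'\le2s_j$. The *link* of $(e,J)$ consists of their parts $(\lambda_j',2s(e))_{j\notin J}$.

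Links form a definable family of shorter tuples, so induction supplies constants $N',C'$ for it. Call $(e,J)$ *forced* if its link fails the conclusion of the lemma with these constants. This is a definable condition.

If $(e,J)$ is forced, its link also fails the hypothesis. So some $e'$ as above has no $\lambda_j'\in\mathcal C_{2s(e)}$ with $j\notin J$. It must then have $\lambda'_j\in\mathcal C_{2s_j}$ for some $j\in J$, and $\lambda_j$ is a neighbour of this label. Hence the $J$-parts of the forced tuples satisfy the hypothesis with a larger $\beta$. By induction, boundedly many anchors serve them.

Let $D_0$ consist of the tuples with no forced $J$. We claim that the labels of its tuples with $s(e)\le s$ meet at most $e^{Cs}$ cells.

Fix the dyadic range of each $s_j$, for which there are at most $(2+\log_2s)^k$ choices. We specify the cells of a tuple one at a time. By hypothesis, there are at most $ke^{\beta s}$ choices for a first index and its cell. Suppose the cells are specified on $J$, and pick a tuple $e\in D_0$ which fits them. All other fitting tuples contribute to the link of $(e,J)$, which is not forced. By (6), there are at most $e^{Cs}$ choices for a further index and its cell. The claim follows after $k$ steps.

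Finally, apply the case $k=1$ to the definable set $\{(\lambda_j,s_j)\;;\;e\in D_0,\ s_j=s(e)\}$. $\Box$

### 3.3 A two-sided bound

Our replacement for the VC estimate of the sample size is

$$M(\epsilon)\stackrel{def}{=}\inf_{1\le|Q|\le N}\ \sup_{y\,:\,b(y)\ge\epsilon}\ \min_\sigma\ \frac{\eta_\sigma(y)+\psi_Q(\lambda_\sigma(y))}{b_\sigma(y)},\tag{7}$$

where $y$ ranges over all the cones $K$. The numerator is a logarithmic count of the positions available to one part of the error set. The denominator is the mass of that part.

**Theorem 4** *For a suitable $N$, depending only on the task, and all $0<\epsilon<\sup b$:*

*(i) if $T\ge C$ and $m\ge TM(\epsilon)$, then $\Pr(\epsilon_H^{max}>C\epsilon)\le Ce^{-cT}$;*

*(ii) if $C\le m\le cM(\epsilon)$, then $\Pr(\epsilon_H^{max}\ge c\epsilon)\ge c$.*

**Proof.** (i) Choose $Q$ attaining (7) within a factor $2$. A hypothesis with $\epsilon_w>C\epsilon$ is attached to some $y$ with $b(y)\ge\epsilon$. So some sheet has $\eta_\sigma+\psi_Q(\lambda_\sigma)\le2mb_\sigma/T$. Let $u$ be the power of two with $u/2<mb_\sigma\le u$, and put $s=2u/T$. Then $s\ge1$, and by (6) the label lies in one of $e^{Cs}$ cells.

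Fix $\sigma$, $u$ and the cell. Let $R$ be the union of the sets $U(z,Cs)$ over all such $y$ and all $z\in F_\sigma(y)$. Within the cell, $n(\xi F)$ is comparable to a single number $n_0$. By (4), all the points $\xi(z)$ are covered by $Cn_0$ unit balls. Also $me^{-\kappa(z)}\le Cu/n_0$ and $\eta(z)\le s$. So (b) gives $m\mu(R)\le ue^{Cs}$.

On the other hand, (a) applied to the blocks next to $F$ gives $m\mu(E_w\cap R)\ge cu$. By (1), the probability in question is at most

$$C\sum_{u\ge T/2}u^de^{Cu/T-cu}\le Ce^{-cT},$$

where the sum is over powers of two.

(ii) Let $m\le M(\epsilon)/C_0$, with $C_0$ large. Call a sheet *heavy* at $y$ if $mb_\sigma>1+\eta_\sigma$, and *light* otherwise. The *level* of a heavy sheet is the power of two $s$ with $s/2<mb_\sigma\le s$. A constant $\beta$ will be chosen in Step 2, independently of $N$ and $C_0$.

*Step 1: a spread measure.* We construct a probability measure $\rho$ on $\{b\ge\epsilon\}$ such that, for each sheet $\sigma$, level $s$ and cell,

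$$\rho(\sigma\text{ is heavy, of level }s,\text{ with label in the cell})\le e^{-\beta s}.\tag{8}$$

Regard the triples (sheet, level, cell) as vertices of capacity $e^{-\beta s}$. Regard each $y$ as the edge formed by the triples of its heavy sheets. There are countably many distinct edges, each of size at most $C$. If some edge is empty, a point mass satisfies (8).

Otherwise go through the edges in turn, giving each the largest weight which the remaining capacities allow. If the total weight ever exceeds $1$, stop and normalize.

If it never does, the saturated vertices meet every edge and have total capacity at most $C$. So at most $Ce^{\beta s}$ of them have level $s$. Apply Lemma 3 to the tuples $(\lambda_\sigma,mb_\sigma)$ of heavy sheets, for each cone and each possible set of heavy sheets. We obtain a set $Q$ of bounded size, and this bound is our choice of $N$. Every $y$ with $b(y)\ge\epsilon$ then has a heavy sheet with $\psi_Q(\lambda_\sigma)\le Cmb_\sigma$. This gives $M(\epsilon)\le(C+1)m$, which is false for large $C_0$.

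*Step 2: layers.* Draw $y$ from $\rho$ and $w$ from $\nu_y$. For $s=1,2,4,\dots$ let the layer $E^s$ be the union of:

- all blocks of the heavy sheets of level $s$;
- the blocks of light sheets with $s/2<1+\eta(z)\le s$.

We claim that

$$m\mu(E^s)\le C_2s,\qquad \mathbf E\,[m\mu(E^s\cap R)]\le Ce^{-cs}\quad\text{for every fixed }R\text{ with }m\mu(R)\le2C_2s.\tag{9}$$

We use two observations. A slab of width $u$ contains at most a fraction $Cu/r$ of a convex body whose width across the slab is $r$. And by (d), a point lies in at most $Cs^C$ of the sets $U(z,Cs)$ with $z\in Z_\sigma(y)$ and $\eta(z)\le Cs$.

The first bound in (9) follows from (5) for heavy sheets, and for light sheets with $\eta_\sigma\le Cs$. For the other light sheets, apply the slab estimate to $\eta$ on the neighbourhoods of $F$ given by (3). At most $C\tau^Cn(F)s/\eta_\sigma$ points of $Z_\sigma(y)$ have both $\eta\le s$ and $\kappa\le\kappa_\sigma+\tau$. Their blocks contribute at most $Cmb_\sigma s/\eta_\sigma\le Cs$ in total.

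For the second bound we may assume that $s$ is large. For a light sheet, sum (c) with $\tau=\delta s$. The result is at most

$$Cse^{-\delta s}+Cs^Ce^{(C\delta-1/2)s},$$

which suffices for a small constant $\delta$.

For a heavy sheet, discard the blocks with $\kappa>\kappa_\sigma+s$, using (5). The others lie within distance $Cs$ of $F$ and have $\eta\le Cs$. Sum (c) over them with $\tau=s$. Given $y$, the contribution of the sheet is at most

$$Cse^{-s/2}+e^{C_3s}m\mu(R\cap\Omega),\qquad\Omega=\{x\in X\;;\;\mathrm{dist}(\Xi(x),\xi F)\le Cs\}.$$

This is small enough unless $m\mu(R\cap\Omega)\ge\theta$, where $\theta=e^{-(C_3+1)s}$. We show that in this exceptional case the label lies in one of $e^{C_4s}$ cells, which depend only on $R$ and $s$.

For $\phi\in\Phi$, consider the image of $m\mu|_R$ under $\phi\circ\Xi$. Choose $Cs/\theta$ quantiles of it, so that every interval of mass at least $\theta/4$ contains one. On $\Omega$ we have $|\phi\circ\Xi-a_\phi|\le Csr_\phi$. So some quantile $q$ is within $Csr_\phi$ of $a_\phi$.

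By (b), each $U(z,Cs)$ with $z\in F$ has $m\mu\le e^{Cs}/n(\xi F)$. By the slab estimate, the part of $\Omega$ on which $\phi\circ\Xi$ lies in an interval of length $u\ge1$ has $m\mu\le e^{Cs}u/r_\phi$.

Hence, for a large constant $C_5$, one of two things happens. Either $r_\phi\le e^{C_5s}$, or the interval of radius $r_\phi e^{-C_5s}$ about $q$ carries at most $\theta/2$ of the mass of $R\cap\Omega$. In the second case there is another quantile $q'$ with $r_\phi e^{-C_5s}\le|q-q'|\le Csr_\phi$.

Let $Q'$ consist of $0$, the quantiles, and the logarithms of their mutual distances. Then $|Q'|\le e^{Cs}$ and $\psi_{Q'}(\lambda_\sigma)\le Cs$, so (6) gives the required cells. Take $\beta=C_4+1$. By (8) the exceptional case has probability at most $e^{-s}$, and it contributes at most $C_2se^{-s}$. This proves (9).

*Step 3: the second moment.* Let $w'$ be an independent copy of $w$, with layers $E'^s$. Write $E^{\le s}$ for the union of the layers up to $s$, and put

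$$O_s=m\mu(E'^s\cap E^{\le s})+m\mu(E^s\cap E'^{\le s}).$$

By (9), $O_s\le Cs$ and $\mathbf EO_s\le Ce^{-cs}$. Let $S$ be the largest $s$ with $O_s>1/s$, or $1$ if there is none. Then $\Pr(S\ge s)\le Ce^{-cs}$, and

$$m\mu(E_w\cap E_{w'})\le\sum_sO_s\le CS.$$

So $\mathbf E\exp(\delta m\mu(E_w\cap E_{w'}))\le C$ for some constant $\delta>0$.

Take a Poisson sample of mean size $\delta m$. Average over $w$ the quantity $e^{\delta m\epsilon_w}\mathbf 1[h_w\text{ is consistent}]$. This average has mean $1$, and its second moment is the expectation just bounded. By the Cauchy-Schwarz inequality it is positive with probability at least $1/C$. All the hypotheses involved have $\epsilon_w\ge c\epsilon$, by (5). For large $m$ the sample has fewer than $\delta m/2$ points with negligible probability, and (ii) follows. $\Box$

### 3.4 The asymptotic form of the bound

**Lemma 5** *If $b$ takes arbitrarily small positive values, then $M(\epsilon)\asymp\Lambda(1/\epsilon)/\epsilon$ as $\epsilon\to0$, for some admissible $\Lambda$.*

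**Proof.** By continuity $b$ takes every small value, so $M(\epsilon)\ge1/\epsilon$. Theorem 4.ii and (1) give $M(\epsilon)\le C\ln(1/\epsilon)/\epsilon$. The function $M$ is monotone and definable in $\mathbf R_{\exp}$. So $M(\epsilon/2)/M(\epsilon)$ has a limit, which must be finite. Thus for small $\epsilon$,

$$M(\epsilon/T)\le CT^CM(\epsilon)\qquad(T\ge1).\tag{10}$$

Let $\Gamma$ be the ordered group of hyperreal numbers modulo the finite ones, in a countably saturated ultrapower. Put $\chi(\gamma)=\mathrm{sign}(\gamma)\ln(1+|\gamma|)$. On $\Gamma$ this map is odd, monotone and onto, and $0<\chi\gamma<\gamma$ for $\gamma>0$. Two positive elements have the same image exactly when they are archimedean equivalent. So $(\Gamma,+,<,\chi)$ is a divisible centripetal contraction group. By Kuhlmann's theorem [16], such groups admit elimination of quantifiers.

Fix an infinitesimal $\epsilon$, and let $\ell\in\Gamma$ be the class of $\ln(1/\epsilon)$. Modulo finite numbers, $\ln b_\sigma$, $\ln b$ and $\ln(\eta_\sigma+\psi_Q(\lambda_\sigma))$ are built from $y$ and $Q$ by rational piecewise linear maps and $\chi$. In $\Gamma$, the inequality $\ln M(\epsilon)<\gamma$ is equivalent to

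$$\exists Q\ \forall y\ \Big(\ln b(y)\ge-\ell\ \Rightarrow\ \exists\sigma\ \ \ln(\eta_\sigma+\psi_Q(\lambda_\sigma))-\ln b_\sigma<\gamma\Big).$$

Indeed, this formula implies the inequality by (7). Conversely, (10) gives an infinite $T$ with $\ln M(\epsilon/T)<\gamma$, and a nearly optimal $Q$ for $\epsilon/T$ satisfies the formula. Hence $\ln M(\epsilon)$ is definable in $\Gamma$ from $\ell$.

Let $\Gamma_0$ be the rational span of $\ell,\chi\ell,\chi^2\ell,\dots$. It is closed under $\chi$. We check that no $a\notin\Gamma_0$ is definable over it.

Put $a_0=a$. If some $d_i\in a_i+\Gamma_0$ has $\chi d_i\notin\Gamma_0$, put $a_{i+1}=\chi d_i$. Otherwise stop. Each $d_i$ lies in an archimedean class not represented in $\Gamma_0$. So $|a_{i+1}|\le|\chi a_i|<|a_i|$, and these classes are distinct.

Let $\Gamma_1=\Gamma_0+\mathbf Qa_k$ if the process stops at $a_k$, and $\Gamma_1=\Gamma_0$ if it never stops. Then $\chi\Gamma_1\subset\Gamma_0$. In $\Gamma_1\oplus\bigoplus_i\mathbf Qd_i$, the sign of an element and its image under $\chi$ are those of its dominant summand. This group contains $a$ and is closed under $\chi$.

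If $d_0$ exists, doubling $d_0$ and fixing the other summands is an automorphism which moves $a$. If not, add to $a$ a positive element which is infinitesimal relative to all non-zero elements of $\Gamma_1$. This gives an embedding of $\Gamma_1$ which moves $a$. Both maps fix $\Gamma_0$ and preserve order and $\chi$. By quantifier elimination, $a$ is not definable over $\Gamma_0$.

So $\ln M(\epsilon)=\sum_{k=0}^rq_k\chi^k\ell$ in $\Gamma$, with rational $q_k$. The real function $\ln M(\epsilon)-\sum_kq_k\ln_{k+1}(1/\epsilon)$ is definable in $\mathbf R_{\exp}$, hence monotone near $0$. It is finite at our infinitesimal, hence bounded near $0$. The initial bounds on $M$ force $q_0=1$ and make the remaining product admissible. $\Box$

**Proof of Theorem 1.ii.** By (5), Lemma 5 applies. For $\epsilon=c'\Lambda(m)/m$ and large $m$ we have $M(\epsilon)\asymp m/c'$. If $c'$ is small, Theorem 4.ii gives $\epsilon_H^{av}(m)\ge c\Lambda(m)/m$.

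An admissible $\Lambda$ is eventually non-decreasing. So $M(T\Lambda(m)/m)\le Cm/T$ for $T\ge C$, as long as the argument is below a small constant. Theorem 4.i then gives

$$\Pr\big(\epsilon_H^{max}>CT\Lambda(m)/m\big)\le Ce^{-cT}.$$

Errors above a constant have probability at most $Ce^{-cm}$, by (1). Integration over $T$ yields the upper bound. $\Box$

## 4 Examples of learning curves

The two models of [15] have $\Lambda=1$ and $\Lambda=\ln m$. In this section we realize an arbitrary admissible $\Lambda(m)=\prod_{k=1}^r(\ln_km)^{q_k}$, which proves Theorem 1.iii. We may assume $r\geq1$.

### 4.1 The hypothesis space

Each error set will have one *mobile part*, which can avoid the sample, and several *cores*, which limit its size. All of them have the form

$$\Big\{x\;;\;1/\zeta_i\le x_i\le1\ (1\le i\le l),\ \ 0\le x_0x_1\cdots x_l\le\zeta\Big\},\tag{11}$$

with any unused coordinates free in $[0,1]$. This set has volume $\zeta\prod_i\ln\zeta_i$, and on it $x_0\le\zeta\prod_i\zeta_i$.

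The parameters satisfy $u_0\ge C$ and $u_0^\delta\ge u_1\ge\dots\ge u_r\ge e$, where $\delta$ is a small positive rational. For positive integers $D_1,\dots,D_r$, chosen below, put

$$\tau_k=\frac{\ln u_{k-1}}{u_k},\qquad p_k=\frac1{u_0}\prod_{j=1}^k\tau_j^{D_j},$$

$$V_0=p_0,\qquad V_k=p_k\tau_k^{D_k},\qquad V_*=p_r\prod_{k=1}^ru_k^{q_k}.$$

Take each $\zeta_i$ to be one of the numbers $u_j^\delta$, and $\zeta$ to be a monomial in the $u_j$. We obtain sets (11) whose volumes are constant multiples of $V_0,\dots,V_r$ (the cores) and of $V_*$ (the mobile part). If $\delta$ is small, then $x_0\le u_0^{-1/2}$ on all of them.

Place these sets in disjoint unit cubes. Let a further parameter shift the mobile part along $x_0$ by any amount in $[0,1/2]$. The space $H$ consists of the indicators of the resulting unions and the target $t\equiv0$.

### 4.2 Its learning curve

*Lower bound.* Take $u_0=m/c'$ with $c'$ small, and $u_k=\ln_ku_0$. Then every $\tau_k=1$. The cores have measure $O(1/m)$, so with probability at least $c$ they contain no sample point.

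The mobile part has measure $\asymp c'\Lambda(m)/m$, which is at most $\ln m/(4m)$. It has at least $\sqrt m/2$ disjoint shifts. The events that these are empty are negatively correlated, and their expected number tends to infinity. So one of them is empty with probability tending to $1$. Hence $\epsilon_H^{av}(m)\ge c\Lambda(m)/m$.

*Upper bound.* Put $G_k=\max_{j\le k}V_j$ and $T_j=\max(\tau_j,1/\tau_j)$. Since $p_k^2=p_{k-1}V_k$, induction gives $p_k\le G_k$. The identities $p_j=p_{j-1}\tau_j^{D_j}=V_j\tau_j^{-D_j}$ then give $p_j\le G_jT_j^{-D_j}$. Also $p_k/G_k\le(p_{k-1}/G_{k-1})^{1/2}$. Taking a geometric mean over $j$,

$$p_k\le G_k\prod_{j=1}^kT_j^{-D_j/(r2^r)}.\tag{12}$$

Write $\ell_j=\ln_ju_0$. Let $k\le r$ be the largest index such that $\ell_j^{1/2}\le u_j\le\ell_j^2$ for all $1\le j<k$. For $1\le j\le k$ we then have $\ln u_{j-1}\asymp\ell_j$, and so $u_j\asymp\ell_j/\tau_j$.

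If $k<r$, the condition fails at $k$, which gives $\max(u_k,\ell_k)\le CT_k^2$. Hence for $j>k$ the numbers $u_j$, $\ln u_{j-1}$ and $\ell_j$ all lie in $[1,CT_k^2]$. Consequently

$$V_j\le Cp_kT_k^{A_k}\quad(j>k),\qquad V_*\le Cp_k\Lambda(u_0)\,T_k^{A_k}\prod_{j=1}^kT_j^{|q_j|},$$

where $A_k\ge0$ depends only on the exponents $q_j$ and on $D_{k+1},\dots,D_r$. Choose $D_r,\dots,D_1$ in this order, with $D_k\ge r2^r(A_k+|q_k|)$. By (12),

$$\epsilon_w\le C\Lambda(u_0)G_k .$$

Hypotheses with $u_0>m^2$ have error $O(1/m)$. One with $u_0<\sqrt m$ is consistent with probability at most $e^{-c\sqrt m}$, even allowing for all such hypotheses together, since their cores of volume $V_0$ are nested.

For the remaining hypotheses, $\Lambda(u_0)\asymp\Lambda(m)$. The cores $0,\dots,k$ involve only the logarithms $\ln u_{j-1}\asymp\ln_jm$ with $j\le k$. So each contains a set (11) of comparable volume in which the $\zeta_i$ depend only on $m$ and the index of the core. Such sets are nested as $\zeta$ varies. The largest empty member of a nested family has expected measure at most $1/(m+1)$. Summing over the cores gives $\epsilon_H^{av}(m)\le C\Lambda(m)/m$. $\Box$

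## 5 Discussion and conclusions

For semialgebraic tasks the VC-formalism can be made tight up to constant factors. Unless the curve decays exponentially, its order is described by finitely many rational numbers. This holds even when the network and its target have arbitrary real coefficients.

Formula (7) also shows what is lost by counting whole error patterns. The error sets $[0,a]\cup[x,x+a]$ in $[0,1]$ realize all $m$ patterns with one error, as the higher order neuron does. Yet their learning curve is of order $1/m$, because the first interval cannot move. Mass and freedom of movement have to be compared separately for each part of the error set.

Our results have three limitations. The architecture is fixed as $m\to\infty$ and the constants are not evaluated, so nothing is claimed about phase transitions in the thermodynamic limit. Sigmoidal units and general Gaussian input models are not semialgebraic. Finally, the examples of Section 4 use polynomial units with tied weights, and we have not determined which admissible curves occur when all weights are free.

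## References

[1] S. Abhyankar. On the valuations centered in a local domain. *Amer. J. Math.*, **78**:321–348, 1956.

[2] D. Abramovich, J. Denef, and K. Karu. Weak toroidalization over non-closed fields. *Manuscripta Math.*, **142**:257–271, 2013.

[3] S. Amari, N. Fujita, and S. Shinomoto. Four types of learning curves. *Neural Computation*, **4**:605–618, 1992.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, **36**:929–965, 1989.

[5] G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, **44**:884–888, 2000.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, **35**:85–90, 1960.

[8] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, **194**:475–495, 2021.

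[9] S. Hanneke. Refined error bounds for several learning algorithms. *J. Machine Learning Research*, **17**, 2016.

[10] S. Hanneke and M. Xu. Universal rates of empirical risk minimization. *Adv. in NeurIPS 37*, 2024. arXiv:2412.02810.

[11] D. Haussler, M. Kearns, H.S. Seung, and N. Tishby. Rigorous learning curve bounds from statistical mechanics. *Machine Learning*, **25**:195–236, 1996.

[12] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, **49**:263–265, 1952.

[13] S. Janson. Maximal spacings in several dimensions. *Ann. Probab.*, **15**:274–280, 1987.

[14] J.-P. Kahane. *Some Random Series of Functions*, 2nd edition. Cambridge University Press, 1985.

[15] A. Kowalczyk, J. Szymański, P.L. Bartlett, and R.C. Williamson. Examples of learning curves from a modified VC-formalism. *Adv. in NIPS 8*, The MIT Press, 1996.

[16] F.-V. Kuhlmann. Abelian groups with contractions I. *Contemp. Math.*, **171**:217–241, 1994.

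[17] F. Nazarov, M. Sodin, and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.*, **133**:269–283, 2003.

[18] Y. Peres and B. Yang. Maximal volume of convex bodies avoiding random points and lacunary dilates. arXiv:2610.09790, 2026.

[19] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[20] A.J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, **9**:1051–1094, 1996.
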